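# Density Parametrization of the Bayesian Filter with Discrete System Noise: A Sharp Threshold for Almost Every Stable First Order System

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussian Bayesian filters commonly replace the conditional density of the state by a surrogate with a fixed number of parameters. We study when the resulting total variation error can be kept small for all time. The system is $x_{t+1}=fx_t+\eta_t$, $y_t=x_t+\epsilon_t$, with $0<|f|<1$, finitely valued system noise and an initial density of bounded support. The observation noise has a positive, mildly regular density, for example a Gaussian, Laplacian or Student-t density. Let $h$ be the entropy rate of the system noise given the observations, and let $\chi=\log(1/|f|)$.

For all $f$ outside a set of Hausdorff dimension zero, we prove the following. The stationary filter has dimension $\min\{1,h/\chi\}$, and it has a density if and only if $h>\chi$. If $h>\chi$, the filter forgets its initial density in total variation, and a recursive filter storing finitely many power moments attains any prescribed mean total variation accuracy, uniformly in time. If $h<\chi$, forgetting fails, and the least number of unimodal components in an accurate surrogate at time $t$ is $e^{ht+o(t)}$. When the observation noise is Gaussian and the entropy of the system noise exceeds $\chi$, a single critical noise level separates the two regimes. The parametrization breaks down on the side of the more accurate sensors.

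## 1 Introduction

The Kalman filter [1] represents the conditional law of the state by two moments, however long it runs. Much of non-Gaussian filtering is an attempt to retain this property approximately. Gaussian sum filters [2] keep a fixed number of components, although the exact number grows exponentially when the noise switches between several values [3]. Zhao and Sarmavuori [4] keep a fixed number of moments and prove weak convergence at each fixed time.

Wu and Lindquist [5] reconstruct a continuous density surrogate from $2n$ power moments. They aim at a filter that needs no prior knowledge of the number of modes and whose errors do not accumulate. Their model is a first order linear system, and they explicitly admit discrete system noise. In that case the time update does no smoothing. It contracts the density and superposes finitely many translates of it. Before any particular surrogate is analyzed, one must therefore ask whether the true density stays simple enough to be parametrized at all.

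Without observations, this leads to the theory of Bernoulli convolutions. The law of $\sum\pm f^j$ is singular for certain $f>1/2$ [6] and absolutely continuous for almost every such $f$ [7]. Building on Hochman's dimension theorem [8], Shmerkin [9] showed that the exceptions have dimension zero. Saglietti, Shmerkin and Solomyak [10] extended these methods to random convolutions, and rational $f$ is the subject of the recent preprint [11].

Observations destroy the independence on which this theory rests. For dependent inputs, Jordan and Rapaport [12] compute the dimension when the input law is stationary and ergodic. Bárány, Simon, Solomyak and Śpiewak [13] prove absolute continuity for Gibbs laws under a transversality condition. A posterior law is random and is not shift invariant, and transversality is available only on part of the range of $f$, so these results do not cover the filter.

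The question also bears on filter stability. With nondegenerate observations, the filter inherits total variation ergodicity from a state process that has this property from point initial conditions [14]. A weak version holds more generally [15]. Inheritance can fail under weaker hypotheses [16], and Rebeschini and van Handel [17] found a phase transition in an infinite-dimensional model. Discrete system noise falls outside the hypothesis of [14]. We show that it produces a phase transition for total variation forgetting in a scalar linear system, and we locate the threshold. To our knowledge, neither this threshold nor the dimension of the filter has been determined before.

In this paper, we first formulate the problem and state the main theorem in Section 2. Section 3 proves singularity at and below the threshold. Section 4 contains the main step: after revealing an arbitrarily small amount of information per time step, the posterior becomes an infinite convolution. This yields the dimension formula and a smoothness estimate that is uniform in time. Stability and the errors of density surrogates are analyzed in Section 5. Section 6 treats Gaussian observation noise.

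## 2 Problem formulation

We consider the time-invariant form of the system in [5], with the observation gain normalized to one:

$$x_{t+1}=fx_t+\eta_t,\qquad y_t=x_t+\epsilon_t,\qquad 0<|f|<1. \tag{1}$$

The initial state and all noise variables are independent. Each $\eta_t$ takes values in a finite set $\mathcal A\subset\mathbb R$, $|\mathcal A|\ge2$, with probabilities $p(a)>0$ and entropy $H(p)$. Each $\epsilon_t$ has a density $g>0$. Let $\ell_R(y)$ be the Lipschitz constant of $\log g$ on $[y-R,y+R]$. We assume throughout that

$$\int \ell_R(y)g(y)\,dy<\infty\quad\text{for every }R>0. \tag{2}$$

This implies $\int|g'|<\infty$. It holds for Gaussian, Laplacian and Student-t densities and their finite mixtures.

All initial laws are supported in $J=[-b,b]$, where $b\ge1+\max_{a\in\mathcal A}|a|/(1-|f|)$ is arbitrary. The state then remains in $J$. Given a law $\mu$ and an observation $y$, the Bayesian filter performs two steps.

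**Measurement update:**
$$\mu^y(dx)=\frac{g(y-x)\mu(dx)}{\int g(y-x')\mu(dx')}.$$

**Time update:**
$$\Phi_y\mu(B)=\sum_{a\in\mathcal A}p(a)\,\mu^y\{x:fx+a\in B\}.$$

The one-step prediction is $\pi_t^\mu=\Phi_{y_{t-1}}\cdots\Phi_{y_0}\mu$. We write $\mathbb P^\mu$ for the law of (1) with $x_0\sim\mu$. We write $\mathbb P$ for the stationary law, with $t\in\mathbb Z$ and ergodic time shift $T$. The stationary prediction is
$$\Pi_t=\mathbb P(x_t\in\cdot\mid y_{<t}),\qquad \Pi_{t+1}=\Phi_{y_t}\Pi_t.$$

The total variation distance is $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. It compares densities, and is stronger than the distance between distribution functions used in [5]. The Wasserstein distance of order one is $\mathcal W$. The uniform law between $0$ and $s$ is $U_s$, where $s$ may be negative. A law $\mu$ has *exact dimension* $D$ if $\log\mu([x-r,x+r])/\log r\to D$ as $r\to0$, for $\mu$-almost every $x$.

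**Definition 2.1.** The filter *forgets* if $\mathbb E^\rho\|\pi_t^\rho-\pi_t^{\rho'}\|\to0$ for all densities $\rho,\rho'$ on $J$.

For a fixed density $\rho$, the *complexity* $\mathcal N_t(\varepsilon)$ is the least $N$ for which some mixture $\hat\rho$ of $N$ unimodal densities, chosen measurably from $y_0,\dots,y_{t-1}$, satisfies $\mathbb E^\rho\|\hat\rho-\pi_t^\rho\|\le\varepsilon$.

Gaussian sums, histograms and particle approximations smoothed by a unimodal kernel are such mixtures. So is the surrogate $\theta/q$ of [5], with $\theta$ Gaussian or Cauchy and $q$ a positive polynomial of degree $2n$. It has at most $2n+1$ critical points, and hence at most $n+1$ unimodal pieces.

For the positive result we use the following version of the moment filter of [5]. A *closure* is any measurable rule that assigns to the first $2n$ moments of a law on $J$ a law on $J$ with the same moments.

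> **Algorithm 1.** Fix $n$, a closure and $s>0$. Let $\hat\pi_0$ be the closure of the moments of $\rho$. At time $t$:
> 1. Report the density $\hat\rho_t=\hat\pi_t*U_s$.
> 2. Compute the first $2n$ moments of $\Phi_{y_t}\hat\pi_t$.
> 3. Let $\hat\pi_{t+1}$ be their closure.

**Definition 2.2.** The *equivocation* and the *contraction rate* are
$$h=\lim_{n\to\infty}\frac1nH(\eta_0,\dots,\eta_{n-1}\mid x_0,y_0,\dots,y_{n-1}),\qquad \chi=\log\frac1{|f|}.$$

For $w=(w^0,\dots,w^{n-1})\in\mathcal A^n$, put $\langle w\rangle=\sum_jf^jw^j$. Let $\mathrm{sep}_n$ be the minimum of $|\langle w\rangle-\langle w'\rangle|$ over distinct $w,w'\in\mathcal A^n$. We call $f$ *separated* if $\limsup_n n^{-1}\log\mathrm{sep}_n>-\infty$.

The values of $f$ that are not separated form a set of Hausdorff dimension zero [8, Theorem 1.8].

**Theorem 2.3.** There is a set $\mathcal E\subset(-1,1)$ of Hausdorff dimension zero, depending only on $\mathcal A$, with the following property. Let $f\notin\mathcal E$, let $p$ and $g$ be as above, let $\rho$ be a density on $J$, and let $0<\varepsilon<1$.

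(a) Almost surely, $\Pi_0$ has exact dimension $D=\min\{1,h/\chi\}$.

(b) If $h>\chi$, then $\Pi_0$ is almost surely absolutely continuous, the filter forgets, and $\sup_t\mathcal N_t(\varepsilon)<\infty$. Moreover, there are $s$ and $n_0$ such that Algorithm 1, with any $n\ge n_0$ and any closure, satisfies
$$\sup_{t\ge0}\mathbb E^\rho\|\hat\rho_t-\pi_t^\rho\|\le\varepsilon .$$

(c) If $h=\chi$, then $\Pi_0$ is almost surely singular and $\mathcal N_t(\varepsilon)\to\infty$.

(d) If $h<\chi$, then $\Pi_0$ is almost surely singular, the filter does not forget, and
$$\lim_{t\to\infty}t^{-1}\log\mathcal N_t(\varepsilon)=h .$$

Parts (a), (c) and (d) hold for every separated $f$. The singularity statements and the failure of forgetting hold for every $f$.

The theorem is proved in Sections 3–5.

## 3 Equivocation and singularity of the prediction

For $x\in J$ and $u=(u_0,\dots,u_{n-1})\in\mathcal A^n$, define $z_k=z_k(x,u)$ by $z_0=x$ and $z_{k+1}=fz_k+u_k$. Put
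$$\Lambda_{s,n}(x,u)=\prod_{k<n}p(u_k)g(y_{s+k}-z_k),$$
$$Z_{s,n}(x)=\sum_u\Lambda_{s,n}(x,u),\qquad Q^x_{s,n}(u)=\frac{\Lambda_{s,n}(x,u)}{Z_{s,n}(x)} .$$
Thus $Q^x_{s,n}$ is the law of $\eta_s,\dots,\eta_{s+n-1}$ given $x_s=x$ and $y_s,\dots,y_{s+n-1}$.

By (2), the stationary sequence $V_s=\sum_{k\ge0}|f|^k\ell_{2b}(\epsilon_{s+k})$ is integrable. Since $y_{s+k}-z_k$ lies within $2b$ of $\epsilon_{s+k}$, we have, for all $x,x'\in J$ and all $n,u$,

$$\left|\log\frac{\Lambda_{s,n}(x,u)}{\Lambda_{s,n}(x',u)}\right|\le|x-x'|V_s. \tag{3}$$

The same bound follows for $Z$, and twice this bound for $Q$.

**Lemma 3.1.**

(a) The laws of $(\eta_t,y_t)_{t\ge0}$ under $\mathbb P$ and under all $\mathbb P^\mu$ are mutually absolutely continuous.

(b) Let $i_n=-\log Q^{x_0}_{0,n}(\eta_0,\dots,\eta_{n-1})$. The limit $h$ exists, and $|\mathbb Ei_n-nh|\le2b\,\mathbb EV_0$. Both $i_n/n$ and $(i_n\circ T^{-n})/n$ tend to $h$ almost surely.

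(c) As $t\to\infty$, $\mathbb E^{\mu_0}\sup_{\mu,\nu}\mathcal W(\pi_t^\mu,\pi_t^\nu)\to0$, uniformly in $\mu_0$.

(d) Let $x_0\sim\rho$ and $x_0+\zeta\sim\tilde\rho$, where $|\zeta|\le r$ and $(x_0,\zeta)$ is independent of the noises. Write $y=(y_0,\dots,y_{t-1})$. The laws of $(x_t+f^t\zeta,y)$ and $(x_t,y)$ differ by at most $\|\tilde\rho-\rho\|+Cr$, with $C$ independent of $t$.

*Proof.* (a) By (3), the likelihood ratio of $\mathbb P^\mu$ to $\mathbb P^\nu$ on the first $n$ pairs is at most $e^{2bV_0}$ for all $n$, $\mathbb P^\mu$-almost surely. The singular part is carried by the event that this ratio tends to infinity, so it vanishes. On $t\ge0$, the law $\mathbb P$ is itself of the form $\mathbb P^\mu$.

(b) We have $Z_{0,n+m}(x)=\sum_u\Lambda_{0,n}(x,u)Z_{n,m}(z_n(x,u))$. Hence (3) gives
$$|i_{n+m}-i_n-i_m\circ T^n|\le2bV_n .$$
Thus $i_n+2bV_0$ is a subadditive process, and $\mathbb Ei_n-2b\,\mathbb EV_0$ is a superadditive sequence. The claims follow from Fekete's lemma and Kingman's theorem for $T$ and $T^{-1}$, using $V_{-n}/n\to0$.

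(c) Fix $k$. Let $R_s^x$ be the law of the last $k$ letters under $Q^x_{s,t-s}$, and put $d_s=\sup_{x,x'}\|R_s^x-R_s^{x'}\|$. If $s+m\le t-k$, then $R_s^x$ is a mixture of the laws $R_{s+m}^{z_m(x,u)}$, $u\in\mathcal A^m$.

By (3), changing $x$ changes the mixing law by at most $1-e^{-4bV_s}$ and each component by at most $4b|f|^mV_{s+m}$. Therefore
$$d_s\le(1-e^{-4bV_s})d_{s+m}+4b|f|^mV_{s+m},$$
and for $t\ge k+nm$,
$$d_0\le\prod_{j<n}(1-e^{-4bV_{jm}})+4b|f|^m\sum_{j=1}^nV_{jm}.$$
Truncating each series $V_{jm}$ after $m$ terms makes these variables independent, with an $L^1$ error $O(|f|^m)$. Letting $t\to\infty$ and then $m\to\infty$ gives $\limsup_t\mathbb E^{\mu_0}d_0\le(1-\mathbb Ee^{-4bV_0})^n$, uniformly in $\mu_0$. Since $n$ is arbitrary, $\mathbb E^{\mu_0}d_0\to0$.

Finally, $\pi_t^\mu$ is the law of $z_t(x,u)$ with $x$ random and $u\sim Q^x_{0,t}$. The last $k$ letters determine $z_t$ to within $2b|f|^k$. Hence $\mathcal W(\pi^\mu_t,\pi^\nu_t)\le2b(d_0+|f|^k)$, and we let $k\to\infty$.

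(d) Starting from $x_0+\zeta$ produces $(x_t+f^t\zeta,(y_k+f^k\zeta)_{k<t})$. Its law is within $\|\tilde\rho-\rho\|$ of that of $(x_t,y)$. Given $x_0$, $\zeta$ and the system noise, removing the shifts $f^k\zeta$ from the observations costs at most $\sum_k|f|^kr\int|g'|$. ∎

Given $y_{<0}$, the law of $(\eta_{-n},\dots,\eta_{-1})$ is a mixture of the laws $Q^x_{-n,n}$. By (3), the probability $P_n$ that it assigns to the true word satisfies

$$-\log P_n\le i_n\circ T^{-n}+4bV_{-n}. \tag{4}$$

**Theorem 3.2.** For every $f$, the law $\Pi_0$ is either almost surely absolutely continuous or almost surely singular. In the first case, $h>\chi$.

*Proof.* Put $c_t=\int g(y_t-x)\Pi_t(dx)$ and $\psi_t=\chi+\log[p(\eta_t)g(\epsilon_t)/c_t]$. Since $\prod_{t<n}c_t=\int Z_{0,n}\,d\Pi_0$, (3) gives
$$\Big|\sum_{t<n}\psi_t-n\chi+i_n\Big|\le2bV_0 .$$
So $\psi_0$ is integrable and $\mathbb E\psi_0=\chi-h$. Equivalently,

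$$H(p)-h=\mathbb E\log\frac{g(\epsilon_0)}{c_0}=I(x_0;y_0\mid y_{<0}). \tag{5}$$

By the differentiation theorem for measures, the limit
$$\Theta_t=\lim_{r\to0}\frac{\Pi_t([x_t-r,x_t+r])}{2r}\in(0,\infty]$$
exists almost surely. It is infinite exactly when $x_t$ falls in the singular part of $\Pi_t$. Keeping only the term $a=\eta_t$ in the time update gives $\Theta_{t+1}\ge e^{\psi_t}\Theta_t$. Hence $\{\Theta_t=\infty\}\subset\{\Theta_{t+1}=\infty\}$, and ergodicity proves the dichotomy.

Suppose that $\Theta_t<\infty$. The variables $e_t=\log\Theta_{t+1}-\log\Theta_t-\psi_t$ are nonnegative and stationary. Their averages tend to $h-\chi$ in probability, because $n^{-1}\log\Theta_n\to0$ in probability. By the ergodic theorem, $h-\chi=\mathbb Ee_0\ge0$.

It remains to exclude equality. Let $\varphi_a(z)$ be the joint density of $(\eta_0,x_1)$ at $(a,z)$ given $y_{\le0}$. Then
$$e_0=\log\frac{\sum_a\varphi_a(x_1)}{\varphi_{\eta_0}(x_1)} .$$
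Let $S_t$ be the set where the density of $\Pi_t$ is positive. Since $g>0$, we have $\{\varphi_a>0\}=fS_0+a$. If $e_0=0$ almost surely, these sets are disjoint up to null sets, so their Lebesgue measures satisfy $|S_1|=|\mathcal A||f||S_0|$.

The variables $|S_0|$ and $|S_1|$ have the same law on $(0,2b]$. Thus $|\mathcal A||f|=1$, and $h=\chi=\log|\mathcal A|\ge H(p)$. But (5) is strictly positive, because $\Pi_0$ is not a point mass and distinct translates of $g$ are different. This is a contradiction. ∎

## 4 Representation of the prediction by random convolutions

### 4.1 Decoupling the posterior

Fix a large even integer $L$ and put $K=\lfloor\sqrt L\rfloor$. Divide the system noise into blocks $w_i=(\eta_{-iL-1},\dots,\eta_{-iL-L})$, $i\in\mathbb Z$, so that
$$x_0=\sum_{i\ge0}f^{iL}\langle w_i\rangle .$$
Each observation depends on all earlier blocks. We remove this dependence by combining a random memory length, as in Kalikow [18], with the auxiliary variable of slice sampling [19].

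**Lemma 4.1.** The stationary system can be realized together with σ-fields $\mathcal M\subset\mathcal G$ and $\mathcal G$-measurable sets $A_i\subset\mathcal A^L$ so that the following hold.

(a) All observations are $\mathcal G$-measurable. Given $\mathcal G$, the blocks are independent, and $w_i$ is uniform on $A_i$.

(b) Certain blocks, determined by $\mathcal M$, are *spoiled*. The probability $\lambda_L$ of being spoiled tends to zero as $L\to\infty$. The sets $A_i$ and the spoiling indicators form a stationary function of an i.i.d. sequence.

(c) Given $\mathcal M$, the $A_i$ are independent. Each unspoiled block is *free* with the same probability $c_L>0$. Here free means that $A_i$ consists of all words with prescribed first and last $K$ letters.

(d) $\mathbb E\log|A_0|\ge Lh-o(L)$.

(e) Let $x\in J$ and $t\ge nL$. The system started from $x$ at time $-t$ can be realized with observations that are measurable with respect to $\mathcal G_n=\mathcal G\vee\sigma(w_i:i\ge n)$. Its state at time $0$ is $\sum_{0\le i<n}f^{iL}\langle w_i\rangle$ plus a $\mathcal G_n$-measurable term.

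*Proof.* **Random memory.** Consider any real input sequence with $|\eta_s|\le2b$. Put $x_s^m=\sum_{j=1}^mf^{j-1}\eta_{s-j}$ and $J'=[-b',b']$, where $b'=2b/(1-|f|)$. The intervals $x_s^m+f^mJ'$ decrease to $\{x_s\}$. Define
$$g_m(y)=\min_{x\in f^mJ'}g(y-x)>0,\qquad \bar g_m=\int g_m\ge1-2b'|f|^m\int|g'| .$$
Then $g_m(y-x_s^m)$ increases to $g(y-x_s)$, so
$$g(y-x_s)=g_K(y-x_s^K)+\sum_{m>K}\big[g_m(y-x_s^m)-g_{m-1}(y-x_s^{m-1})\big].$$
The terms are nonnegative, and their integrals do not depend on the inputs.

We may therefore generate the observations from three i.i.d. sequences, independent of each other and of the inputs:

- integers $m_s\ge K$, with $\mathbb P(m_s\le m)=\bar g_m$ for $m\ge K$;
- noises $\epsilon_s'$ with density $g_K/\bar g_K$;
- uniform variables $\upsilon_s$.

Put $y_s'=x_s^K+\epsilon_s'$. If $m_s=K$, set $y_s=y_s'$. Otherwise use $\upsilon_s$ to draw $y_s$ from the normalized term of index $m_s$. In both cases, the only inputs used are $\eta_{s-m_s},\dots,\eta_{s-1}$.

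Let $\mathcal M=\sigma(m_s:s\in\mathbb Z)$. Call a block spoiled if it meets this window of inputs for some $s$ with $m_s>K$. Then
$$\lambda_L\le\sum_{s>-L}\mathbb P(m_s>\max\{K,s\})\le CL|f|^K\to0 .$$

**The sets $A_i$.** Let $\mathcal T_i$ be the set of times $s$ for which $\eta_{s-K},\dots,\eta_{s-1}$ all belong to block $i$. Let $O_i$ consist of the first and last $K$ letters of $w_i$, together with $(y'_s)_{s\in\mathcal T_i}$. Put $q_i=\mathbb P(w_i=\cdot\mid O_i)$. Using further independent randomness, draw $\tau_i$ uniformly from $(0,q_i(w_i))$.

Given $O_i$, the pair $(w_i,\tau_i)$ has density $\mathbf 1\{0<\tau<q_i(w)\}$. So, given $(O_i,\tau_i)$, the block is uniform on $A_i^\circ=\{w:q_i(w)>\tau_i\}$. Set $A_i=\{w_i\}$ for spoiled blocks and $A_i=A_i^\circ$ otherwise.

Let $\mathcal G$ be generated by all $m_s,\upsilon_s,O_i,\tau_i$, the spoiled blocks, and the $\epsilon'_s$ with $s\notin\bigcup_i\mathcal T_i$. A window of length $K$ that straddles two blocks contains only revealed end letters. Hence every $y_s$ is $\mathcal G$-measurable.

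The triples $(w_i,O_i,\tau_i)$ are i.i.d. They are independent of the $m_s$, the $\upsilon_s$ and the remaining $\epsilon'_s$. This proves (a), (b) and the independence in (c). Since $g_K>0$, the law $q_i$ charges every word with the revealed end letters. With positive probability $\tau_i$ is smaller than all these masses, which completes (c).

**Entropy.** Put $l=\log|\mathcal A|$. Since $\mathcal T_0\subset\{-L,\dots,0\}$, Lemma 3.1(b) gives
$$H(w_0\mid y_{\mathcal T_0})\ge\mathbb Ei_{L+1}-l\ge Lh-C .$$
If block $0$ is unspoiled, then $y=y'$ on $\mathcal T_0$. This event is independent of $(w_0,y')$, so
$$H(w_0\mid y_{\mathcal T_0})\le\log2+H(w_0\mid y'_{\mathcal T_0})+\lambda_LLl .$$
Revealing the end letters costs at most $2Kl$.

Given $O_0$, the variable $-\log\tau_0$ is positive with mean at most $1+Ll$. Its differential entropy is therefore at most $1+\log(1+Ll)$. Given also $w_0$, it is a translated standard exponential variable, with entropy $1$. Hence $I(w_0;\tau_0\mid O_0)\le\log(1+Ll)$. Combining these bounds gives
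$$\mathbb E\log|A_0|=(1-\lambda_L)H(w_0\mid O_0,\tau_0)\ge Lh-o(L).$$

**A given initial state.** Replace $\eta_s$ by the constant $(1-f)x$ for $s<-t$. These inputs are bounded by $2b$ and produce the state $x$ at time $-t$. Generate the new observations with the same $m_s,\epsilon'_s,\upsilon_s$.

When $m_s>K$, the new observation uses only spoiled blocks and constants. When $m_s=K$, it differs from $y_s$ by a function of the blocks $i\ge n$. This proves (e). ∎

### 4.2 Dimension of the prediction

We use the following special case of Theorems 1.2 and 1.3 of [10], which extend Hochman's theorem to random convolutions.

**Theorem 4.2 (Saglietti, Shmerkin and Solomyak).** Let $N$ be even. Let $(A_i)_{i\ge0}$ be a stationary ergodic sequence of nonempty subsets of $\mathcal A^N$ with $\mathbb E\log|A_0|>0$. Given this sequence, let $\mu$ be the law of $\sum_if^{iN}\langle w_i\rangle$, where the $w_i$ are independent and uniform on $A_i$.

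Then $\mu$ almost surely has a nonrandom exact dimension $\alpha$. If
$$\alpha<\min\{1,\mathbb E\log|A_0|/(N\chi)\},$$
then $n^{-1}\log\Delta_n\to-\infty$ in probability. Here $\Delta_n$ is the least distance between the $n$-term sums given by distinct elements of $A_0\times\dots\times A_{n-1}$, and $\Delta_n=0$ if there is only one element.

With probability tending to one there are at least two elements, and then $\Delta_n\ge\mathrm{sep}_{nN}$. Since $\mathrm{sep}_n$ is nonincreasing in $n$, it follows that

$$\alpha\ge\min\{1,\mathbb E\log|A_0|/(N\chi)\}\quad\text{for separated }f. \tag{6}$$

**Theorem 4.3.** If $f$ is separated, then $\Pi_0$ almost surely has exact dimension $D=\min\{1,h/\chi\}$. Moreover, let $c>0$, and let $F_r$ be a union of $O(r^{-D+c})$ intervals of length $r$, determined by $y_{<0}$. Then

$$\mathbb P(x_0\in F_r)\to0\quad\text{as }r\to0. \tag{7}$$

*Proof.* The interval of radius $2b|f|^n$ around $x_0$ has $\Pi_0$-mass at least $P_n$. By (4) and Lemma 3.1(b), the upper local dimension is at most $h/\chi$. For any measure on the line it is also at most $1$ almost everywhere.

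For the remaining claims we may assume $h>0$. Let $\mu$ be the law of $x_0$ given $\mathcal G$. By (6) and Lemma 4.1(d), it has exact dimension $\alpha_L\ge D-o(1)$ as $L\to\infty$.

Let $\alpha<\alpha_L$. The set where the lower local dimension of $\Pi_0$ is less than $\alpha$ has Hausdorff dimension at most $\alpha$, so it is $\mu$-null. This set is determined by $y_{<0}$, and $\Pi_0=\mathbb E[\mu\mid y_{<0}]$. Hence it is also $\Pi_0$-null. Letting $L\to\infty$ proves the dimension formula.

For (7), choose $L$ with $\alpha_L>D-c/2$. Then
$$\mu(F_r)\le\mu\{x:\mu([x-r,x+r])>r^{D-c/2}\}+O(r^{c/2})\to0 .$$
Taking expectations completes the proof. ∎

### 4.3 Smoothness above the threshold

We need the classical Erdős–Kahane argument [20, 21] in a form that is uniform in the block length. Call $\beta>1$ *$\delta$-resonant* if, for infinitely many $n$, there is $\tau\in[1,\beta]$ such that

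$$\operatorname{dist}(\tau\beta^j,\mathbb Z)\ge1/(30\beta^2) \tag{8}$$

holds for fewer than $\delta n$ of the indices $1\le j\le n$.

**Lemma 4.4.** For every $f$ outside a set $\mathcal E'$ of Hausdorff dimension zero, there is $\delta\in(0,1]$ such that $|f|^{-N}$ is not $\delta$-resonant for any sufficiently large integer $N$.

*Proof.* Let $B\ge2$ and $\beta\in[B,2B]$. Write $\tau\beta^j=k_j+e_j$, with $k_j\in\mathbb Z$ and $|e_j|\le1/2$. Expanding $k_jk_{j+2}-k_{j+1}^2$ and using $k_j\ge\tau\beta^j/2$ gives
$$|k_{j+2}-k_{j+1}^2/k_j|\le13B^2\max\{|e_j|,|e_{j+1}|,|e_{j+2}|\}.$$
So $k_j$ and $k_{j+1}$ leave at most $14B^2$ choices for $k_{j+2}$. They leave at most one if (8) fails at all three indices.

If (8) holds at fewer than $\delta n$ indices, there are thus at most $C_B2^n(14B^2)^{3\delta n}$ possible sequences $k_1,\dots,k_n$. Each confines $\beta$ to within $C_BB^{-n}$ of $k_n/k_{n-1}$. The $\delta$-resonant numbers in $[B,2B]$ therefore form a set of dimension at most
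$$\frac{\log2+3\delta\log(14B^2)}{\log B}.$$
This is at most $7\delta$ when $B$ is at least some $B_\delta$.

Let $\mathcal E_\delta$ consist of those $f$ for which some power $|f|^{-N}\ge B_\delta$ is $\delta$-resonant. By countable stability, $\dim\mathcal E_\delta\le7\delta$. Take $\mathcal E'=\bigcap_{j\ge1}\mathcal E_{1/j}$. ∎

We define $\mathcal E$ as the union of $\mathcal E'$ and the non-separated values of $f$. Let $\Omega_s(\mu)$ be the total variation distance between $\mu$ and its translate by $s$. This functional is convex, translation invariant and weakly lower semicontinuous.

**Theorem 4.5.** Let $f\notin\mathcal E$ and $h>\chi$. For every density $\rho$ on $J$,

$$\lim_{s\to0}\ \sup_{t\ge0}\ \mathbb E^\rho\,\Omega_s(\pi_t^\rho)=0. \tag{9}$$

Furthermore, $\Pi_0$ is almost surely absolutely continuous.

*Proof.* Following Shmerkin [9], we split the convolution into a factor of full dimension and a sparse factor with Fourier decay.

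Take $\delta$ from Lemma 4.4 and an integer $M$ with $(1-1/M)h>\chi$. Choose $L$ so large that
$$(1-1/M)\,\mathbb E\log|A_0|>L\chi,\qquad\lambda_L<\delta/2,$$
and $\beta=|f|^{-ML}$ is not $\delta$-resonant.

Given $\mathcal G$, let $\mu_n'$ be the law of the sum of $f^{iL}\langle w_i\rangle$ over $0\le i<nM$ with $M\nmid i$. Let $\mu_n''$ be the corresponding law for $M\mid i$. We allow $n=\infty$.

Fix $0<r\le1$. For each $t$, put $n=\lfloor t/(ML)\rfloor$ and $U=U_{rf^t}$, so that $\beta^{-n-1}\le|f|^t\le\beta^{-n}$. Constants below may depend on $r$, but not on $t$.

**Reduction.** The quantity $\mathbb E^\rho\Omega_s(\pi_t^\rho)$ is the distance between the laws of $(x_t+s,y)$ and $(x_t,y)$. Apply Lemma 3.1(d) with an independent $\zeta\sim U_r*U_r$. Then condition further on the initial state and on the σ-field $\mathcal G_{nM}$ of Lemma 4.1(e). Convexity gives

$$\mathbb E^\rho\Omega_s(\pi_t^\rho)\le2\|\rho*U_r*U_r-\rho\|+C_0r+\mathbb E\,\Omega_s(\mu_n'*\mu_n''*U*U), \tag{10}$$

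where $C_0$ does not depend on $r$. The first two terms vanish as $r\to0$. It suffices to show that, for fixed $r$, the last term tends to zero with $s$, uniformly in $t$.

**The sparse factor.** Write $\widehat\mu(\xi)=\int e^{2\pi \mathrm i\xi x}\mu(dx)$. Fix distinct $a,a'\in\mathcal A$ and put $d=|f|^K|a-a'|$. In a free block, the letter in position $K$ is uniform on $\mathcal A$ and independent of the other letters. If block $iM$ is free, its factor in $|\widehat{\mu_n''}(\xi)|$ is therefore at most

$$1-\frac{2}{|\mathcal A|}\big(1-|\cos(\pi\xi d\beta^{-i})|\big). \tag{11}$$

For large $|\xi|$, write $|\xi|d=\tau\beta^k$ with $1\le\tau<\beta$. By non-resonance, (11) is at most a fixed constant less than one for at least $\delta k$ indices $0\le i<k$. By the ergodic theorem, at most $\delta k/2$ of the blocks $iM$, $0\le i<k$, are spoiled, once $k$ exceeds a finite $\mathcal M$-measurable bound.

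If $n\ge(1-\delta/4)k$, at least $\delta k/4$ of the selected indices are unspoiled and less than $n$. Given $\mathcal M$, their blocks are free independently with probability $c_L$. Hence
$$\mathbb E\big[|\widehat{\mu_n''}(\xi)|^2\mid\mathcal M\big]\le e^{-ck}$$
with a nonrandom $c>0$. If instead $n<(1-\delta/4)k$, then
$$|\widehat U(\xi)|\le(\pi r|f|^t|\xi|)^{-1}\le C\beta^{-\delta k/4}.$$
Combining the two cases, we obtain a nonrandom $\gamma\in(0,1)$ and a finite $\mathcal M$-measurable $C_1$ such that

$$\mathbb E\big[|\widehat{\mu_n''*U}(\xi)|^2\mid\mathcal M\big]\le C_1(1+|\xi|)^{-4\gamma}\quad\text{for all }\xi,t. \tag{12}$$

**The factor of full dimension.** Group the blocks $M$ at a time, and replace each omitted block by a fixed word. This only translates $\mu'_\infty$, so (6) shows that $\mu_\infty'$ has exact dimension one. Consequently the sets
$$F_\Gamma=\{x:\mu_\infty'([x-v,x+v])\le\Gamma v^{1-\gamma}\text{ for all }v>0\}$$
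satisfy $\mu_\infty'(F_\Gamma)\uparrow1$ as $\Gamma\to\infty$.

Let $\nu_n\le\mu_n'$ be the law of the partial sum, restricted to the event that the full sum lies in $F_\Gamma$. Its mass is $\mu'_\infty(F_\Gamma)$. The two sums differ by at most $b\beta^{-n}$. Thus, for every interval $I$,
$$\nu_n(I)\le\Gamma(|I|+2b\beta^{-n})^{1-\gamma}.$$
It follows that $(\nu_n*U)(I)\le C\Gamma|I|^{1-\gamma}$ when $|I|\ge\beta^{-n}$. The same holds for shorter intervals, since the density of $\nu_n*U$ is at most $C\Gamma\beta^{\gamma n}$. Writing $\nu=\nu_n*U$, we get, for $R\ge1$,

$$\int_{|\xi|\le R}|\widehat\nu|^2\,d\xi\le e^\pi R\iint e^{-\pi R^2(x-x')^2}\nu(dx)\nu(dx')\le C\Gamma R^\gamma. \tag{13}$$

**Combining the factors.** Given $\mathcal M$, the random measures $\nu_n$ and $\mu_n''$ are independent, because they depend on disjoint families of the $A_i$. Let $\phi$ be the density of $\nu_n*U*\mu_n''*U$. Applying (12) and (13) on dyadic frequency ranges and summing gives
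$$\mathbb E\Big[\int(1+|\xi|)^{2\gamma}|\widehat\phi(\xi)|^2d\xi\ \Big|\ \mathcal M\Big]\le CC_1\Gamma .$$
The support of $\phi$ is bounded independently of $t$. By Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\|\phi(\cdot-s)-\phi\|_{L^1}\mid\mathcal M\big]\le C\sqrt{C_1\Gamma}\,|s|^\gamma .$$
The last term in (10) is therefore at most
$$\mathbb E[1-\mu_\infty'(F_\Gamma)]+\mathbb E\min\{1,C\sqrt{C_1\Gamma}\,|s|^\gamma\}.$$
Letting $s\to0$ and then $\Gamma\to\infty$ proves (9).

As $t\to\infty$, the measure $\mu_n'*\mu_n''*U*U$ converges weakly to the law of $x_0$ given $\mathcal G$. By lower semicontinuity, Fatou's lemma and convexity, the last bound also holds for $\mathbb E\,\Omega_s(\Pi_0)$. Hence $\mathbb E\|\Pi_0*U_s-\Pi_0\|\to0$. This distance is at least the singular mass of $\Pi_0$, which must therefore vanish. ∎

## 5 Stability and error analyses of the density surrogates

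### 5.1 Forgetting of the initial density

We use the elementary inequality

$$\|\mu*U_s-\nu*U_s\|\le\mathcal W(\mu,\nu)/s,\qquad s>0. \tag{14}$$

**Theorem 5.1.** If $f\notin\mathcal E$ and $h>\chi$, the filter forgets. For any $f$ with $h<\chi$, it does not.

*Proof.* By (14),
$$\|\pi_t^\rho-\pi_t^{\rho'}\|\le\|\pi_t^\rho-\pi_t^\rho*U_s\|+\|\pi_t^{\rho'}-\pi_t^{\rho'}*U_s\|+\mathcal W(\pi_t^\rho,\pi_t^{\rho'})/s .$$
Under the first hypothesis, (9) and Lemma 3.1(a) show that the $\mathbb P^\rho$-means of the first two terms tend to zero with $s$, uniformly in $t$. For fixed $s$, the mean of the third tends to zero as $t\to\infty$ by Lemma 3.1(c).

Now let $h<\chi$, and suppose that the filter forgets. Put $\omega(s)=\mathbb E\|\Pi_0*U_s-\Pi_0*U_{-s}\|$. For $0<r\le1$, the laws $\rho_\pm=\Pi_0*U_{\pm r}$ are densities on $J$. The prediction $\pi_t^{\rho_\pm}$ is the law of $z_t(x,u)+f^t\zeta$ under weights proportional to
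$$\Lambda_{0,t}(x+\zeta,u)\,\Pi_0(dx)\,U_{\pm r}(d\zeta).$$
Replacing $\Lambda_{0,t}(x+\zeta,u)$ by $\Lambda_{0,t}(x,u)$ turns this law into $\Pi_t*U_{\pm rf^t}$. By (3), the change is at most $2rV_0$. Hence
$$\omega(r|f|^t)\le\mathbb E\|\pi_t^{\rho_+}-\pi_t^{\rho_-}\|+4r\,\mathbb EV_0 .$$

Given $y_{<0}$, the densities $\rho_\pm$ are fixed and the future has law $\mathbb P^{\Pi_0}$. The first term thus tends to zero, by forgetting, Lemma 3.1(a) and bounded convergence. Replacing $r$ by $r|f|^m$ and letting $m\to\infty$ shows that $\omega(r|f|^t)\to0$ for every $r$. By bounded convergence over $r\in[|f|,1]$,

$$\int_v^1\omega(s)\frac{ds}s=o(\log(1/v))\quad\text{as }v\to0. \tag{15}$$

Let $\mathsf H(s)$ be the mean differential entropy of $\Pi_0*U_s$. It is finite and at least $\log s$. The entropy of an equal mixture of two laws exceeds their mean entropy by at most $\log2$ times their total variation distance [22]. Therefore

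$$\mathsf H(2s)-\mathsf H(s)\le\omega(s)\log2. \tag{16}$$

If $|f|^{n+1}<s\le|f|^n$, the last $n$ inputs confine the smoothed state to an interval of length $(2b+1)|f|^n$. By (4) and Lemma 3.1(b), their entropy given $y_{<0}$ is at most $nh+C$. Thus
$$\mathsf H(s)\le-(1-h/\chi)\log(1/s)+C .$$

Integrate (16) over $[v,1]$ against $ds/s$. The left side becomes
$$\int_1^2\mathsf H(s)\frac{ds}s-\int_v^{2v}\mathsf H(s)\frac{ds}s\ge(\log2)(1-h/\chi)\log(1/v)-C .$$
This contradicts (15). ∎

### 5.2 Error of the moment filter

**Theorem 5.2.** For every $f$, Algorithm 1 satisfies $\sup_t\mathbb E^\rho\mathcal W(\hat\pi_t,\pi_t^\rho)\to0$ as $n\to\infty$, uniformly over closures. If $f\notin\mathcal E$ and $h>\chi$, the error bound in Theorem 2.3(b) holds, and $\sup_t\mathcal N_t(\varepsilon)<\infty$.

*Proof.* We use the standard argument over a finite window; compare [23]. By Jackson's theorem, two laws on $J$ with the same first $2n$ moments are within $Cb/n$ in $\mathcal W$.

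Fix $k$. For $t\ge k$, put $\tilde\pi_t=\Phi_{y_{t-1}}\cdots\Phi_{y_{t-k}}\hat\pi_{t-k}$. For $t<k$, put $\tilde\pi_t=\pi_t^\rho$. By Lemma 3.1(c), $\sup_t\mathbb E^\rho\mathcal W(\tilde\pi_t,\pi_t^\rho)\to0$ as $k\to\infty$, uniformly in $n$ and the closure.

With probability at least $1-k\,\mathbb P(|\epsilon_0|>R-b)$, all observations in the window lie in $[-R,R]$. The map $(y,\mu)\mapsto\Phi_y\mu$ is uniformly continuous on the compact set where $|y|\le R$ and $\mu$ is a law on $J$. On this event, therefore, $\mathcal W(\hat\pi_t,\tilde\pi_t)\to0$ uniformly as $n\to\infty$. Letting $n$, then $R$, then $k$ tend to infinity proves the first claim.

By (14),
$$\|\hat\rho_t-\pi_t^\rho\|\le\mathcal W(\hat\pi_t,\pi_t^\rho)/s+\|\pi_t^\rho*U_s-\pi_t^\rho\| .$$
Choosing $s$ by (9), and then $n$, gives the error bound.

Finally, round $\pi_t^\rho$ to a grid of mesh $s^2$ and convolve with $U_s$. The result is a mixture of $O(s^{-2})$ uniform densities, and it is within $s$ of $\pi_t^\rho*U_s$. By (9), $\mathcal N_t(\varepsilon)$ is bounded. ∎

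### 5.3 The number of components

**Lemma 5.3.** Partition $\mathbb R$ into cells of length $r$. Let $\hat\rho$ be a mixture of $N$ unimodal densities. For each component, mark a cell containing a mode and its two neighbors. If a set $B$ avoids the marked cells and occupies at most a fraction $\kappa$ of every cell, then $\int_B\hat\rho\le\kappa$.

*Proof.* Let $\varphi$ be a component and $I$ an unmarked cell. Let $I'$ be the adjacent cell on the side of the mode. By monotonicity, $\int_{B\cap I}\varphi\le\kappa\int_{I'}\varphi$. Distinct cells $I$ give distinct cells $I'$, so summation proves the claim. ∎

**Theorem 5.4.** Let $f$ be separated and $0<\varepsilon<1$. If $h<\chi$, then $t^{-1}\log\mathcal N_t(\varepsilon)\to h$. If $h=\chi$, then $\mathcal N_t(\varepsilon)\to\infty$.

*Proof.* For $c>0$, form the list
$$\mathcal L_t=\{u\in\mathcal A^t:Q^0_{0,t}(u)\ge e^{-(h+c)t}\}.$$
It has at most $e^{(h+c)t}$ elements. By (3) and Lemma 3.1(a), (b), it contains the true word with $\mathbb P^\rho$-probability tending to one.

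**Upper bound.** Divide $J$ into finitely many short cells, and draw $x_0+\zeta$ uniformly from the cell containing $x_0$. If the cells are short enough, Lemma 3.1(d) shows that the law of $x_t+f^t\zeta$ given the observations is within $\varepsilon/2$ of $\pi_t^\rho$ in mean, for all $t$.

This law is a mixture of uniform densities, indexed by a cell and a word. Discarding the words outside $\mathcal L_t$ and renormalizing costs $o(1)$ in mean. Hence $\mathcal N_t(\varepsilon)\le Ce^{(h+c)t}$ for large $t$.

**Lower bound for $h<\chi$.** Fix $0<\alpha<1$ and $0<3c<(1-\alpha)(\chi-h)$. Suppose that $\hat\rho$ has at most $e^{(\alpha h-c)t}$ components. We apply Lemma 5.3 with $r=|f|^{\alpha t}$ and $\kappa=e^{-ct}$.

The set $G=\bigcup_{u\in\mathcal L_t}z_t(J,u)$ contains $x_t$ with probability tending to one. Its Lebesgue measure is at most $2be^{(h+c-\chi)t}$. The number of cells in which it occupies more than a fraction $\kappa$ is therefore at most
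$$2be^{(h+2c-(1-\alpha)\chi)t}\le2be^{(\alpha h-c)t}.$$
Let $F$ be the union of these cells and the marked cells. It consists of $O(r^{-D+c/(\alpha\chi)})$ cells and is determined by the observations.

Consider the event that $z_t(0,(\eta_0,\dots,\eta_{t-1}))$ lies within $b|f|^t$ of $F$. For large $t$, it implies that $x_t$ lies within $r$ of $F$. By (7) and stationarity, its $\mathbb P$-probability tends to zero. By Lemma 3.1(a), so does its $\mathbb P^\rho$-probability. Since this event contains $\{x_t\in F\}$, we obtain
$$\mathbb E^\rho\pi_t^\rho(G\setminus F)\to1,\qquad\text{whereas}\qquad\int_{G\setminus F}\hat\rho\le e^{-ct}.$$
Thus $\mathbb E^\rho\|\hat\rho-\pi_t^\rho\|\to1$. Letting $c\to0$ and then $\alpha\to1$ proves the lower bound.

**The case $h=\chi$.** By Theorems 3.2 and 4.3, $\Pi_0$ is singular and has no atoms. Fix $N$, $\kappa>0$ and a law $\mu$ with these two properties. Choose $r$ so that every interval of length $3r$ has $\mu$-mass less than $\kappa/(2N)$. Choose an open set $G$ with $\mu(G)=1$ and Lebesgue measure less than $\kappa r$.

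Every $\nu$ sufficiently close to $\mu$ in the weak topology has $\nu(G)>1-\kappa$ and gives mass less than $\kappa/N$ to every interval of length $3r$. By Lemma 5.3, such a $\nu$ is at distance at least $1-3\kappa$ from every mixture of $N$ unimodal densities.

By Lemma 3.1(c) and stationarity, $\pi_t^\rho$ converges in distribution to $\Pi_0$ under $\mathbb P$. Its distance from these mixtures therefore tends to one in $\mathbb P$-probability, and hence in $\mathbb P^\rho$-probability. So $\mathcal N_t(\varepsilon)>N$ for large $t$. ∎

Theorems 3.2, 4.3, 4.5, 5.1, 5.2 and 5.4 together prove Theorem 2.3.

## 6 Gaussian observation noise and examples

If $H(p)\le\chi$, then (5) and Theorem 3.2 show that the stationary prediction is singular for every admissible sensor. In the remaining case, the noise level decides the sign of $h-\chi$.

**Theorem 6.1.** Let $\epsilon_t\sim N(0,\sigma^2)$, let $H=H(p)>\chi$, and let $v$ be the variance of $\eta_t$. There is a unique $\sigma_c\in(0,\infty)$ such that $h-\chi$ has the sign of $\sigma-\sigma_c$. It satisfies

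$$\sigma_c^2\le\frac{v}{(f^2e^{2H}-1)(1-e^{-2H})}. \tag{17}$$

If $f\notin\mathcal E$, the unconditional law of $x_t$ forgets its initial density in total variation. The filter forgets when $\sigma>\sigma_c$ and does not forget when $\sigma<\sigma_c$.

*Proof.* The information rate $H-h$ is a limit of normalized mutual informations of vector Gaussian channels. It is therefore nondecreasing and concave in $\sigma^{-2}$ [24].

Since $y_{k+1}-fx_k=\eta_k+\epsilon_{k+1}$, the chain rule gives

$$h\le H(\eta_0\mid\eta_0+\epsilon_1), \tag{18}$$

which tends to zero as $\sigma\to0$.

Let $P$ be the stationary error variance of the Kalman predictor, and put $G=1+P/\sigma^2$. By (5) and the Gaussian maximum entropy bound, $H-h\le\frac12\log G$. The Riccati equation reads
$$v/\sigma^2=(G-1)(1-f^2/G),$$
and its right side is increasing for $G\ge1$. When $\sigma^2$ exceeds the right side of (17), we thus have $G<f^2e^{2H}$, and so $h>\chi$.

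A nondecreasing concave function on $(0,\infty)$ is continuous, and it is strictly increasing until it reaches its supremum. Here the supremum is $H$, so the level $H-\chi$ is crossed exactly once.

The statements about the filter follow from Theorem 5.1. For the unconditional laws, average (9) over the observations at any $\sigma>\sigma_c$. The laws of $x_t$ from two initial densities are within $2b|f|^t$ in $\mathcal W$, so (14) completes the proof. ∎

**Example 1.** Let $\eta_t=\pm1$ with equal probabilities, and let $1/2<|f|<1$. The binary entropy of $q$ is at most $2(\log2)\sqrt{q(1-q)}$, so (18) gives $h\le(\log2)e^{-1/(2\sigma^2)}$. Together with (17), this yields
$$\frac1{2\log\big((\log2)/\chi\big)}\le\sigma_c^2\le\frac4{3(4f^2-1)} .$$
At $f=0.8$, these bounds give $0.66<\sigma_c<0.93$.

For $f\notin\mathcal E$, the exponential growth rate of the complexity tends to $\chi$ as $\sigma\uparrow\sigma_c$, and it is zero for $\sigma>\sigma_c$. The growth rate is thus discontinuous at the threshold.

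For this alphabet, every rational $f=j/k$ is separated. Indeed, it is not a root of any nonzero polynomial with coefficients $0,\pm1$, so $\mathrm{sep}_n\ge k^{-n}$. Parts (a), (c) and (d) of Theorem 2.3 therefore hold for all such $f$.

**Example 2.** With the same noise and $f=(\sqrt5-1)/2$, the stationary law of the state is singular [6]. Then $\Pi_0$ is singular for every $\sigma$, although $h>\chi$ for $\sigma>\sigma_c$. An exceptional set in Theorem 2.3 is therefore necessary.

## 7 Conclusion

We have considered stable first order systems with finitely valued system noise, observation noise satisfying (2) and an initial density of bounded support. For all $f$ outside a set of dimension zero, the Bayesian prediction admits density surrogates of bounded complexity, uniformly in time, exactly when $h>\chi$. In that case power moments suffice, with any closure on $J$ and a final smoothing. When $h<\chi$, the moment filter remains accurate in the Wasserstein distance, but a mixture of unimodal densities needs $e^{ht+o(t)}$ components to be accurate in total variation, and the filter does not forget.

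The proof gives no rates in the regular regime. It does not certify absolute continuity for any prescribed value of $f$, and it does not decide whether the filter forgets at $h=\chi$. For multidimensional systems, the corresponding questions concern conditional self-affine measures and are not addressed here.
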